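\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\tC{\mathcal{C}}
\def\tH{\mathcal{H}}
\def\tT{\mathcal{T}}
\def\tA{\mathcal{A}}
\def\one{\mathbf{1}}
\def\Tr{\operatorname{Tr}}
\def\st{\operatorname{St}}
\def\mat{\operatorname{mat}}
\def\cost{\operatorname{cost}}
\def\poly{\operatorname{poly}}
\def\tu{\tilde u}

\title{Streaming symmetric Tucker decomposition in near-linear memory:\\ the sharp sample exponent for Gaussian-comparable factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many samples are needed to find the Tucker subspace of the cumulant tensors of a factor model, when the data are read once and memory is nearly linear in the dimension $n$. The noise is isotropic Gaussian, the subspace is identifiable, and the rank and the law of the factors are fixed. We define an exponent $\kappa$ by a max--min formula in the partial traces of the Hermite moments of the factors. If the factors have all moments, an implicit streaming iteration with $O(n\log n)$ bits recovers the subspace from a random start using $n^{\kappa+\eta}$ samples, for any $\eta>0$. If their density lies between two positive multiples of the standard Gaussian density, then no one-pass algorithm with $n^{1+o(1)}$ bits succeeds with $n^{\kappa-\eta}$ samples. This lower bound holds at constant signal strength and uses no complexity assumption. For factors that first differ from a Gaussian at order $d\ge3$, independent factors give the batch exponent $d/2$, while rank-two examples give $d-1$ and intermediate values such as $7/3$.
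\end{abstract}

\section{Introduction}

Higher-order statistics can reveal structure that the covariance misses. A basic setting is the \emph{factor model}
\begin{equation}\label{eq:model}
x=Uf+(I_n-UU^\top)x_0,\qquad f\sim\nu,\quad x_0\sim\mathcal N(0,I_n).
\end{equation}
Here $U\in\R^{n\times r}$ is unknown and has orthonormal columns, and $f\in\R^r$ is independent of $x_0$. A linear factor model with standard Gaussian noise has this form, once the noise inside the subspace is absorbed into $f$. Every cumulant tensor of $x$ of order at least three has an exact symmetric Tucker decomposition with basis $U$. Its core is the corresponding cumulant of $f$. The hard part of the decomposition is therefore to find the span of $U$.

Jin, Kileel, Kolda and Ward \cite{JKKW} showed that Tucker subspaces of sample moments can be computed \emph{implicitly} and in a \emph{stream}, holding only a basis and a small batch of data. Their convergence theory covers the non-streaming iteration and gives critical points. They asked for guarantees under streaming, for conditions that give a global optimum, and for a treatment of cumulants.

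These questions raise a more basic one. \emph{How many samples does a streaming method need if it may store little more than its output?} We determine the answer, up to a factor $n^{o(1)}$, for each factor law that is comparable to the Gaussian. The order of the first informative moment does not decide it. It depends on which entries of the core tensors survive partial traces, and on how cores of different orders interact.

\subsection{Related works}

Model \eqref{eq:model} is also the model of non-Gaussian component analysis \cite{BKSSM}. Suppose the first informative moment has order $d\ge3$ and determines the subspace. If all samples are stored, a higher-order eigenvalue decomposition (HOEVD) of the sample Hermite moment with its diagonal terms removed needs about $n^{d/2}$ samples. This is proved in \cite{DLB} for multi-index models. The bounded-density laws studied here arise from those by conditioning on a binary label. In rank one, online gradient descent uses about $n^{d-1}$ samples \cite{BGJ}, and partial traces or smoothing reduce this to $n^{d/2}$ \cite{HSSS,DNGL}. Partial traces can vanish in higher rank \cite{DLB}. Harmonic expansions give lower bounds for statistical queries and low-degree polynomials, together with nearly matching unfolding algorithms \cite{JKMS,LM}. We use both partial traces and harmonic expansions. The lower bounds in those works do not concern memory.

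The closest memory lower bounds are the following. Dudeja and Hsu \cite{DH} bound the product of samples, passes and bits, normalized by signal strength. They obtain $n^{\lceil(d+1)/2\rceil}$ in rank one and $n^d$ for a multi-view model, when the signal is polynomially small in $n$. Pensia, Gupta, Verchand, Sharan and Vedantam \cite{PGVSV} allow a constant signal. They treat rank-one laws with $d$ even that satisfy a uniform smoothing condition, and show that $s$ bits require about $(n^2/s)^{d/4}$ samples. At near-linear memory this is $n^{d/4}$. The first result covers several passes and both cover larger memories, which ours does not. Neither determines the sample complexity of a general fixed law.

Our lower bound truncates likelihoods along a branching program, as in \cite{Raz17,GRT,PGVSV}. Describing posteriors by mixtures of simple distributions goes back to Raz's work on parities \cite{Raz16}.

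\subsection{Our contributions}

We define the \emph{streaming exponent} $\kappa(\nu)$ in Definition~\ref{def:kappa}. Throughout, $r$ and $\nu$ are fixed, the subspace is identifiable, and $n\to\infty$.

First, we give an implicit iteration (Algorithm~\ref{alg}) that stores two $n\times r$ matrices. For every $\nu$ with finite moments, it converges globally with $n^{\kappa+\eta}$ samples (Theorem~\ref{thm:upper}).

Second, we prove that no one-pass algorithm with near-linear memory has a smaller exponent, provided $d\nu/d\gamma$ is bounded above and away from zero, where $\gamma$ is the standard Gaussian (Theorem~\ref{thm:lower}). There is no restriction on running time. The proof has two new parts. One is a reduction that repeatedly hands the algorithm the information that is linear in $U$. The other shows that, after this reduction, the likelihood of a memory state is essentially dominated by a mixture of likelihoods of a few stored samples. This second part is what allows a constant signal.

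Third, we compute $\kappa$ in examples; see Table~\ref{tab}. Streaming costs nothing in the exponent for independent factors. In rank two it can cost a factor $n^{d/2-1}$. This applies to the streaming methods of \cite{JKKW} whenever their batch size and word length are $n^{o(1)}$.

\begin{table}[ht]
\centering\small
\caption{Sample exponents for the laws in Proposition~\ref{prop:examples}. The last column is an upper bound, and it is optimal for Gaussian-comparable laws.}\label{tab}
\begin{tabular}{lcc}
\toprule
\bf factors & \bf batch HOEVD \cite{DLB} & \bf one pass, near-linear memory\\
\midrule
independent, order $d$ & $d/2$ & $d/2$\\
rank two, angular frequency $d$ & $d/2$ & $d-1$\\
the same with $d=4$, plus a fifth moment & $2$ & $7/3$\\
\bottomrule
\end{tabular}
\end{table}

\section{Streaming symmetric Tucker decomposition}

\subsection{Notation and background}

We write $\st(n,r)$ for the $n\times r$ matrices with orthonormal columns, and $P_E$ for the orthogonal projector onto $E$. The Euclidean norm is $|\cdot|$, the Frobenius norm is $\|\cdot\|$, and $\|\cdot\|_q$ is an $L^q$ norm. As in \cite{JKKW}, $\tT\cdot(Y_1,\dots,Y_m)$ contracts the $i$-th mode of $\tT$ with the row index of $Y_i$, and $\mat(\tT)$ is the first-mode flattening. The standard Gaussian law and its density, in any dimension, are denoted by $\gamma$.

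We write $A\lesssim B$ if $A\le C(\log n)^CB$ with $C$ independent of $n$. The same notation is used for the positive semidefinite order. A quantity is \emph{negligible} if it is $n^{-\omega(1)}$. The number $v$ clipped to $[-\theta,\theta]$ is $[v]_\theta$.

\begin{definition}[Hermite cores and partial traces]
The Hermite tensors are $\tH_j(x)=(-1)^j\nabla^j\gamma(x)/\gamma(x)$. The Hermite cores of $\nu$ are $\tC_j=\E\,\tH_j(f)$ for $j\ge1$. The partial trace $\Tr$ of a symmetric tensor contracts two of its modes with each other.
\end{definition}

In model \eqref{eq:model}, $\E\,\tH_j(x)=\tC_j\cdot(U^\top,\dots,U^\top)$. If $f$ has mean zero and identity covariance, then $\tC_3$ and $\tC_4$ are its skewness and kurtosis tensors.

\subsection{Problem statement}

We assume that $\nu$ has all moments and is \emph{nondegenerate}, meaning that no nonzero $e\in\R^r$ has $e^\top\mat(\tC_j)=0$ for all $j$. This excludes an independent standard Gaussian factor, whose direction could not be identified. Since $r$ is finite, there is a $J_0$ with
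\begin{equation}\label{eq:nondeg}
\sum_{j\le J_0}\mat(\tC_j)\mat(\tC_j)^\top\succ0 .
\end{equation}
We call $\nu$ \emph{Gaussian-comparable} if $M^{-1}\le d\nu/d\gamma\le M$ for some constant $M$. An example is a Gaussian background mixed with a fixed fraction of anomalies that have a bounded, compactly supported density.

\begin{definition}[one-pass algorithm]
An algorithm with $s$ bits reads independent samples $x_1,\dots,x_p$ in order. Its state $\sigma_t\in\{0,1\}^s$ is an arbitrary measurable function of $(t,\sigma_{t-1},x_t)$ and of a random seed that is available for free. Its output $Q\in\st(n,r)$ is a function of $\sigma_p$ and the seed.
\end{definition}

The goal is to make $\|QQ^\top-UU^\top\|$ tend to zero. Then $Q$ asymptotically attains the global maximum of the Tucker objective $\|\tT\cdot(Q,\dots,Q)\|^2$ for each cumulant tensor $\tT$ of $x$ of order at least three.

\subsection{The streaming exponent}

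\begin{definition}[streaming exponent]\label{def:kappa}
Fix an orthonormal basis $e$ of $\R^r$ and weights $\alpha\in[0,1]^r\setminus\{0\}$. Let $k\ge0$, and let $I$ be a nonempty multiset of indices from $\{1,\dots,r\}$. The pair $(k,I)$ has \emph{order} $j=|I|+2k$. It is \emph{active} if $\max_{i\in I}\alpha_i>0$ and the entry $(\Tr^k\tC_j)_I$ in the basis $e$ is nonzero. Set
\begin{equation}\label{eq:kappa}
\cost(k,I)=1+k+\sum_{i\in I}\alpha_i-2\max_{i\in I}\alpha_i,
\qquad
\kappa=\sup_{e,\alpha}\ \inf_{(k,I)\ \mathrm{active}}\cost(k,I).
\end{equation}
For $J\ge J_0$, define $\kappa_J$ in the same way using only pairs of order at most $J$.
\end{definition}

To interpret the formula, suppose the current estimate has squared correlation $n^{-\alpha_i}$ with the $i$-th hidden direction. Contract $\Tr^k\tH_j(x)$ with this estimate in all modes but one. Averaging about $n^{\cost(k,I)}$ such vectors improves the least known direction in $I$. The supremum selects the hardest state of partial knowledge.

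\begin{lemma}\label{lem:finite}
We have $1\le\kappa\le\kappa_J<\infty$, and $\kappa_J\to\kappa$ as $J\to\infty$. For each $J\ge J_0$ there is $c_J>0$ such that every $(e,\alpha)$ has an active pair of order at most $J$ and cost at most $\kappa_J$ whose entry has magnitude at least $c_J$.
\end{lemma}

The proof, by compactness, is in Appendix~\ref{app:finite}.

\section{An implicit streaming algorithm}

For $m\ge1$ and $m+2k\le J$, put $\tH_{m,k}(x)=n^{-k/2}\Tr^k\tH_{m+2k}(x)$. Let $Y(x;Q)\in\R^{n\times r_1}$ be the horizontal concatenation of all the matrices $\mat\big(\tH_{m,k}(x)\cdot(I_n,Q,\dots,Q)\big)$. The width $r_1$ depends only on $r$ and $J$.

\begin{algorithm}[ht]
\caption{Streaming trace iteration}\label{alg}
\textbf{Input:} order $J$, batch size $b$, number of iterations $T$, data stream\\
\textbf{Output:} basis $Q\in\st(n,r)$
\begin{algorithmic}[1]
\State $Q\gets$ uniformly random element of $\st(n,r)$ \Comment{initialization}
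\For{$t=1,\dots,T$}
\State draw standard Gaussian $\Omega_0\in\R^{r\times r}$ and $\Omega_1\in\R^{r_1\times r}$; set $Z\gets Q\Omega_0$
\State for each of the next $b$ samples $x$, set $Z\gets Z+(nb)^{-1/2}\,Y(x;Q)\,\Omega_1$ \Comment{update}
\State $Q\gets$ orthonormal factor in the QR decomposition of $Z$ \Comment{retraction}
\EndFor
\end{algorithmic}
\end{algorithm}

The iteration resembles the projected gradient step of \cite{JKKW}. It adds partial traces, and it replaces the estimated core in the gradient by a random sketch.

\begin{remark}\label{rem:implicit}
No large tensor is formed and no batch is stored. We have $\Tr^k\tH_{m+2k}=(-1)^m\nabla^m\Delta^k\gamma/\gamma$, and $\Delta^k\gamma$ is radial. So each column of $Y(x;Q)$ is a combination of $x$ and the columns of $Q$, with coefficients that are polynomials in $|x|^2$ and $Q^\top x$. For fixed $r$ and $J$, one sample costs $O(n)$ operations.
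\end{remark}

\section{Examples}

\begin{proposition}\label{prop:examples}
Let $d\ge3$. If $\tC_j=0$ for $j<d$ and $\mat(\tC_d)$ has rank $r$, then $d/2\le\kappa\le d-1$. Moreover:
\begin{enumerate}
\item[(a)] If $f$ has independent coordinates, each with first nonzero Hermite moment at order $d$, then $\kappa=d/2$.
\item[(b)] Let $r=2$ and $\frac{d\nu}{d\gamma}(\zeta)=1+g_0(|\zeta|)\cos(d\arg\zeta)$, where $0\le g_0\le1/3$ is continuous and not zero. Then $\kappa=d-1$.
\item[(c)] Add a term $g_1(\zeta_1)$ to the density in (b), where $|g_1|\le1/3$ and the first nonzero Hermite coefficient of $g_1$ has order $2t+1$, with $d/2\le t\le d-1$. Then $\kappa=1+\frac{(d-2)t}{d-1}$.
\end{enumerate}
\end{proposition}

For $g_1$ one can take a small multiple of a Legendre polynomial restricted to $[-1,1]$, divided by $\gamma$. The choice $d=4$, $t=2$ gives $7/3$. There the kurtosis already determines the subspace, yet the fifth moment lowers the exponent from $3$.

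\begin{proof}
If all weights equal $\bar\alpha$, a pair of order $j$ with $|I|=m$ has cost
\begin{equation}\label{eq:equal}
j/2+(\bar\alpha-1/2)(m-2).
\end{equation}
Taking $\bar\alpha=1/2$ gives $\kappa\ge d/2$. For general weights, let $i_*$ maximize $\alpha_i$. Some nonzero entry of $\tC_d$ contains $i_*$, and its cost is at most $d-1$.

(a) In the standard basis, $\tC_d$ is diagonal with nonzero entries $c_i$. If $d$ is even, the matrix $\Tr^{d/2-1}\tC_d$ is invertible. In any basis it has a nonzero entry containing $i_*$, of cost at most $d/2$. If $d=2k+1$, contracting $\Tr^{k-1}\tC_d$ with $v=\Tr^k\tC_d$ gives $\operatorname{diag}(c_i^2)\succ0$. So in any basis some $i$ has $v_i\ne0$ and $(\Tr^{k-1}\tC_d)_{i,i_*,i_*}\ne0$. The second entry is active with cost $k+\alpha_i$. If $\alpha_i>1/2$, the first is active with cost $k+1-\alpha_i$. Hence $\kappa\le d/2$.

(b) The entries of $\Tr^k\tH_{m+2k}$ have angular frequency at most $m$. So active pairs have $m\ge d$, and $\bar\alpha=1$ gives $\kappa\ge d-1$. In any basis, $\tC_d=\operatorname{Re}\big(c(e_1+\mathrm{i}e_2)^{\otimes d}\big)$ with $c\neq0$. Its flattening has rank two, so the upper bound applies.

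(c) Put $\bar\alpha=t/(d-1)$. Active pairs have $m\ge d$ or $j\ge2t+1$. By \eqref{eq:equal}, their costs are at least $1+(d-2)\bar\alpha=1+t-\bar\alpha$. Conversely, take any basis and $\alpha_1\le\alpha_2$. The entries of $\tC_d$ with one or two indices equal to $2$ are $-\operatorname{Im}c$ and $-\operatorname{Re}c$. One of them is active, with cost at most $1+(d-2)\alpha_1$. This suffices if $\alpha_1\le\bar\alpha$. Otherwise a nonzero entry of the vector $\Tr^t\tC_{2t+1}$ has cost below $1+t-\bar\alpha$.
\end{proof}

\section{Convergence and optimality analysis}

\subsection{Main statements}

The first theorem gives global convergence from a random start.

\begin{theorem}\label{thm:upper}
Let $\nu$ be nondegenerate with all moments finite. Fix $J\ge J_0$ and $\eta>0$, and run Algorithm~\ref{alg} with $b=\lceil n^{\kappa_J+\eta}\rceil$ and $T=\lceil2rJ/\eta\rceil+3$. For every $U\in\st(n,r)$, with probability $1-o(1)$,
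\[
\|QQ^\top-UU^\top\|^2\lesssim n/b .
\]
The same holds for a rounded version with $O(n\log n)$ bits. In particular, by Lemma~\ref{lem:finite}, $n^{\kappa+\eta}$ samples suffice for every $\eta>0$.
\end{theorem}

The second theorem shows that, with a smaller exponent, some hidden direction is missed almost entirely.

\begin{theorem}\label{thm:lower}
Let $\nu$ be nondegenerate and Gaussian-comparable. For every $\eta>0$ there is $c>0$ with the following property. Let $U$ be uniform on $\st(n,r)$, and let $Q$ be the output of any one-pass algorithm with at most $n^{1+c}$ bits and at most $n^{\kappa-\eta}$ samples. Then, with probability $1-o(1)$, the smallest singular value of $Q^\top U$ is at most $n^{-c}$. The algorithm may know $\nu$.
\end{theorem}

Theorem~\ref{thm:upper} is proved in Section~\ref{sec:upper}, and Theorem~\ref{thm:lower} in Sections~\ref{sec:reduce} and~\ref{sec:memory}. The standard facts we use are stated in Appendix~\ref{app:tools}.

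\subsection{Global convergence}\label{sec:upper}

Let $\tT_{m,k}=n^{-k/2}\Tr^k\tC_{m+2k}$. For an $r\times r$ matrix $A\succeq0$, define
\[
w(A)=\sum_{m\ge1,\ m+2k\le J}\mat(\tT_{m,k})\,A^{\otimes(m-1)}\mat(\tT_{m,k})^\top .
\]
This map is monotone, and $w(vA)\succeq v^Jw(A)$ for $0\le v\le1$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We track $A=U^\top QQ^\top U$. Initially $A\gtrsim I/n$ with probability $1-o(1)$. There are boundedly many iterations, so we may discard an event of probability $o(1)$ in each.

\emph{One iteration.} Suppose $A\gtrsim I/n$. Let $\bar Y$ be the batch mean of $Y(x;Q)$ multiplied by $\sqrt{b/n}$. Then $Z=[Q,\bar Y]\Omega$ with $\Omega$ standard Gaussian, and $\E\bar Y=UG$ with $GG^\top=(b/n)w(A)$.

A polynomial $F$ of bounded degree satisfies $\E F(x)^2\le C\int F^2d\gamma$. To see this, expand $F$ in Hermite polynomials of $U^\top x$ and apply Cauchy--Schwarz. A contraction of $\tH_{m,k}$ with $m$ unit vectors has $L^2(\gamma)$ norm at most $\sqrt{J!}$. So Markov's inequality gives
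\[
\|\bar Y-UG\|\lesssim1,\qquad\|U^\top\bar Y-G\|\lesssim n^{-1/2}.
\]
Put $X_0=U^\top[Q,\bar Y]$ and $K=A+(b/n)w(A)$. Since $A\gtrsim I/n$, the second bound gives $X_0X_0^\top\gtrsim K$. On the row space of $X_0$, the matrix $\Omega$ acts as an $r\times r$ Gaussian matrix. Hence $X=U^\top Z=X_0\Omega$ also satisfies $XX^\top\gtrsim K$. The first bound shows that $Z_\perp=(I-UU^\top)Z$ has norm $\lesssim1$. The next overlap is therefore
\begin{equation}\label{eq:step}
A'=X(X^\top X+Z_\perp^\top Z_\perp)^{-1}X^\top\succeq K\big(K+(\log n)^CI\big)^{-1}.
\end{equation}
In particular, $A'\gtrsim\bar A:=K(I+K)^{-1}\succeq A/2$.

\emph{Progress.} Suppose $K\not\succeq I$. We claim that $\bar A\not\preceq n^{\eta/(2J)}A$. If the claim fails, then $K\succeq n^{\kappa_J-1+\eta/2}w(\bar A)$. Let $e$ be an eigenbasis of $K$ with eigenvalues $K_i$. Define $n^{-\alpha_i}$ to be the point of $[1/n,1]$ closest to $K_i$. Then $\alpha\ne0$, and the eigenvalues of $\bar A$ are $\gtrsim n^{-\alpha_i}$. Take the pair $(k,I)$ from Lemma~\ref{lem:finite}, and let $i\in I$ have the largest weight. Keeping one term of $w$,
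\[
e_i^\top w(\bar A)e_i\gtrsim n^{-k-\sum_{i'\in I}\alpha_{i'}+\alpha_i}=n^{1-\cost(k,I)-\alpha_i}\ge n^{1-\kappa_J}K_i .
\]
This gives $K_i\gtrsim n^{\eta/2}K_i$, a contradiction. The claim and $\bar A\succeq A/2$ imply $\det A'\gtrsim n^{\eta/(2J)}\det A$.

Initially $\det A\gtrsim n^{-r}$, and always $\det A\le1$. So $K\succeq I$ at one of the first $T-1$ iterations, and $A\gtrsim I$ from then on. By \eqref{eq:nondeg}, the last iteration has $K\gtrsim(b/n)I$. Now \eqref{eq:step} gives $\|QQ^\top-UU^\top\|^2=2\operatorname{trace}(I-A')\lesssim n/b$.

\emph{Rounding.} Store the current and previous $Z$, and recompute $Q$ from the latter. With probability $1-o(1)$, all partial sums are polynomially bounded. So $O(\log n)$ bits per entry keep the error in $Z$ below $n^{-2}$ during an iteration. The smallest singular value of $X$ is $\gtrsim n^{-1/2}$, so \eqref{eq:step} still holds.
\end{proof}

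\subsection{Removing the linear information}\label{sec:reduce}

In this subsection and the next, assume $\kappa>1$. Fix $\eta\in(0,1)$ with $\kappa-2\eta>1$, and let $p=\lfloor n^{\kappa-2\eta}\rfloor\ge n$. Choose $(e,\alpha)$ so that every active pair has cost at least $\kappa-\eta$. After rotating $\R^r$, we may take $e$ to be the standard basis.

We reveal the columns of $U$ with $\alpha_i=0$. Let $y$ denote the coordinates of a sample along them. From now on, $x$ is the component of the sample orthogonal to them, and $U=[u_1,\dots,u_r]$ lists only the remaining columns. Thus all $\alpha_i$ are positive. Set
\[
\delta=n^{-\eta},\qquad a_i=n^{-\alpha_i},\qquad\theta=\max(\delta,a_1,\dots,a_r)^{1/4}.
\]
A sample $z=(y,x)$ has density $1+g(y,U^\top x)\in[M^{-2},M^2]$ relative to $\Pr_0=\operatorname{law}(y)\otimes\gamma$. Fix a constant $J\ge5$ with $\theta^{J/2}\le1/(pn)$, and write
\[
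g=g_J+R,\qquad g_J(y,\zeta)=\sum_{1\le j\le J}\frac{1}{j!}\langle\tC_j(y),\tH_j(\zeta)\rangle .
\]
Here $R(y,\cdot)$ is orthogonal to polynomials of degree at most $J$. The conditional cores $\tC_j(y)$ are bounded. For nonempty $I$, we claim that
\begin{equation}\label{eq:cond}
\big(\Tr^k\tC_{|I|+2k}(y)\big)_I\ \text{ is not almost everywhere zero}\quad\Longrightarrow\quad\cost(k,I)\ge\kappa-\eta .
\end{equation}
Indeed, multiply this entry by the density of $y$ relative to $\gamma$. Some Hermite coefficient of the product is nonzero. That coefficient is an entry of a core $\tC_j$, traced $k$ times over the unrevealed coordinates. Such a trace is the full trace minus the trace over the revealed coordinates. So $(\Tr^{k'}\tC_j)_{I'}\neq0$ for some $k'\le k$ and some $I'$ that adds only revealed indices to $I$. This pair is active and costs at most $\cost(k,I)$, which proves \eqref{eq:cond}. In particular, $\tC_1(y)=\tC_2(y)=0$.

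More of $U$ will be revealed below. Let $W$ be a subspace of bounded dimension, and put $E=W^\perp$ and $\tu_i=P_Eu_i$. Knowing $P_WU$ confines $U$ to an orbit of the orthogonal group $O(E)$. Let $h_I^E(U;x)$, or simply $h_I$, be the harmonic projection on $E$ of the homogeneous polynomial $\prod_{i\in I}\langle\tu_i,x\rangle$, with $h_\emptyset=1$. A \emph{coefficient} is a function $\psi(y,x)$ that, for each $y$, is an $O(E)$-invariant polynomial in $x$ of bounded degree. It may depend on the orbit, but not on the point $U$ of the orbit. Its norm is $\|\psi\|=\operatorname{ess\,sup}_y\|\psi(y,\cdot)\|_2$.

\begin{definition}[source]
A source consists of such an orbit with its uniform measure $\mu$, a constant $\lambda\ge1$ with $(2M^2)^{-1}\le1+\lambda g\le2M^2$, and a sum $D_U=\sum_Id_Ih_I$ of bounded degree. We require $\int D_U\,d\Pr_0=0$ and $\|d_I\|^2\lesssim\delta$. Its samples have density
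\[
L_U(z)=1+\lambda g(y,U^\top x)+[D_U(z)]_\theta-\textstyle\int[D_U]_\theta\,d\Pr_0
\]
relative to $\Pr_0$. We expand $\lambda g_J(y,U^\top x)+D_U=\sum_I\psi_Ih_I$. The source is \emph{flat} if
\[
|P_Wu_i|^2\lesssim a_i,\qquad\psi_\emptyset=0,\qquad\|\psi_I\|^2\lesssim\min\big(1,\ \delta n^{|I|-1}/p\big)\quad\text{for all $i$ and $I$.}
\]
\end{definition}

By hypercontractivity, the last term of $L_U$ is negligible, and so is the $L^1$ distance between $L_U$ and $1+\lambda g+D_U$. Also $M_1^{-1}\le L_U\le M_1$, where $M_1=3M^2$.

\begin{proposition}\label{prop:reduce}
Up to an error $o(1)$ in total variation, the original experiment can be generated together with side information such that the following holds with probability $1-o(1)$. Given the side information, $U$ has law $\mu$ for a flat source. The stream consists of $p$ independent samples from that source, with the samples at known positions overwritten by known values.
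\end{proposition}

The proof is in Appendix~\ref{app:reduce}. It splits off the terms linear in $u_i$ as exponential families, and reveals all of their samples. This creates new linear terms, but they are smaller by a power of $n$. A bounded number of rounds suffices.

\subsection{What a small memory can retain}\label{sec:memory}

Fix a flat source and a small constant $c>0$. Set
\[
s=\lceil n^{1+c}\rceil,\qquad\tau=n^{-4c},\qquad\ell=\lceil n^{5c}\rceil,\qquad N=\ell^8,\qquad\varepsilon=1/(pn).
\]
We write $\poly(N)$ for $N^C$ with $C$ independent of $c$. We choose $c$ last, so small that each of the finitely many such factors below is at most $\theta^{-1/100}$.

Call a tuple of samples \emph{generic} if, for all distinct positions $a,a'$,
\[
|P_Wx_a|\le N,\qquad\big||P_Ex_a|^2-\dim E\big|\le N\sqrt n,\qquad|\langle P_Ex_a,P_Ex_{a'}\rangle|\le N\sqrt n .
\]
Appending at most $p$ independent samples from $\Pr_0$ to a generic tuple of length $O(N)$ keeps it generic, except with probability $e^{-\Omega(N^2)}$. For a tuple $T$, let $L_T(U)=\prod_{z\in T}L_U(z)$. This is the likelihood of an algorithm that has stored exactly $T$.

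\begin{lemma}\label{lem:tilt}
Let $T$ be generic with $|T|\le2N$. Let $\varphi$ be a function of $U$ with values in $[0,3M_1]$, and put $Z=\varepsilon+\int\varphi L_T\,d\mu$.
\begin{enumerate}
\item[(i)] We have $\sum_{z\in T}\big|\int\varphi\,(L_T-L_{T\setminus z})\,d\mu\big|\lesssim\sqrt N\,Z$.
\item[(ii)] Let $z\sim\Pr_0$ and $\xi(z)=\one\{(T,z)\text{ generic}\}\int\varphi L_T\,(L_U(z)-1)\,d\mu$. Then $\E\xi$ is negligible, and for $2\le q\le n$,
\[
\|\xi\|_2^2\le\frac{\theta}{pn}Z^2,\qquad\|\xi\|_q\lesssim\Big(\theta^{1/5}\frac qn+\Big(\frac qn\Big)^{3/2}\Big)Z .
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:tilt}. It is essential that the term $(q/n)^{3/2}$ carries no power of $N$.

\begin{proposition}\label{prop:memory}
Let a deterministic algorithm with $s$ bits read $p$ samples from a flat source, with $U\sim\mu$. Then $\Pr(|Q^\top u_1|\ge\theta)=o(1)$, uniformly over the algorithm and the source.
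\end{proposition}

\begin{proof}
Here $\Pr_0$ and $\E_0$ refer to a run on independent samples $z_1,\dots,z_p$ from $\Pr_0$. We construct truncated likelihoods satisfying
\begin{equation}\label{eq:inv}
0\le\bar F_t(\sigma;U)\le3\sum_Tw_{t,\sigma}(T)\,L_T(U),
\end{equation}
where $w_{t,\sigma}$ is a finitely supported distribution on generic tuples of length at most $N$. Start with $\bar F_0=1$. Given $\bar F_0,\dots,\bar F_{t-1}$, put
\[
F_t(\sigma;U)=\E_0\big[\bar F_{t-1}(\sigma_{t-1};U)\,L_U(z_t)\mid\sigma_t=\sigma\big].
\]
We will find $\bar F_t\le F_t$ that satisfies \eqref{eq:inv} and
\begin{equation}\label{eq:loss}
\E_0\int(F_t-\bar F_t)(\sigma_t;U)\,d\mu\le5\varepsilon .
\end{equation}

This implies the proposition. By induction, $\bar F_p$ is at most the true likelihood ratio of $\sigma_p$, and it misses total mass at most $5p\varepsilon=o(1)$. Also $\bar F_p\le3M_1^N$. For fixed $Q$, the event $|Q^\top u_1|\ge\theta$ has $\mu$-measure $e^{-\Omega(\sqrt n)}$, because $|P_Wu_1|\lesssim\theta^2$ and $\theta\ge n^{-1/4}$. Since $N=o(\sqrt n)$, the claim follows.

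\emph{Step 1: increments.} Fix a test function $\chi(U)\in[0,1]$. For $i<t$ and $S\subseteq(i,t]$, write $L_S=\prod_{j\in S}L_U(z_j)$ and
\[
V_i(S)=\varepsilon+\int\chi\,\bar F_i(\sigma_i;U)\,L_S\,d\mu .
\]
Define $V_t(\emptyset)$ in the same way with $F_t$. By \eqref{eq:inv}, $\chi\bar F_{i-1}=\varphi\sum_Tw(T)L_T$ with $0\le\varphi\le3$ and $w=w_{i-1,\sigma_{i-1}}$. For $S\subseteq(i,t]$ with $|S|\le N$, set
\[
\xi_i(S)=\frac1{V_{i-1}(S)}\sum_Tw(T)\,\one\{(T,z_S,z_i)\text{ generic}\}\int\varphi L_TL_S\,(L_U(z_i)-1)\,d\mu .
\]
Then $|\xi_i(S)|\le M_1$. Condition on $z_S$ and on all samples before $z_i$. By Minkowski's inequality, $\xi=\xi_i(S)$ obeys Lemma~\ref{lem:tilt}(ii) with $Z=1$. For $1/(10s)\le v\le\tau$ and $q=vs\log^2n$, this gives $\|\xi\|_q\lesssim v(\theta^{1/5}n^c+\tau^{1/2}n^{3c/2})$. The bracket is a negative power of $n$, so $\|\xi\|_q\le v/e$. Hence
\begin{equation}\label{eq:tail}
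\Pr_0(|\xi|>v)\le e^{-vs\log^2n}\qquad\text{for }1/(10s)\le v\le\tau .
\end{equation}
Use $e^u\le1+u+u^2$ where $|10s\xi|\le1$, and \eqref{eq:tail} elsewhere. We obtain
\begin{equation}\label{eq:mgf}
\E_0\exp\big(10s\,\xi\,\one\{|\xi|\le\tau\}\big)\le1+\frac{100s^2\theta}{pn}+n^{-\omega(1)}\le e^{s/(2p)} .
\end{equation}

Let $\mathcal G_i$ be the event that the tuples $T$ with $(T,z_i,\dots,z_t)$ not generic have total $w$-weight at most $e^{-N^{3/2}}$. By Markov's inequality, $\mathcal G_i$ fails with probability $e^{-\Omega(N^2)}$. All integrands are $e^{O(N)}$. So on $\mathcal G_i$, for all $S$ as above,
\begin{equation}\label{eq:ratio}
V_{i-1}(S\cup\{i\})/V_{i-1}(S)=1+\xi_i(S)+n^{-\omega(1)} .
\end{equation}

\emph{Step 2: a backward scan.} Start with $S=\emptyset$ and examine $i=t,t-1,\dots,1$. If $\mathcal G_i$ fails, add $i$ to $S$ and abort. Otherwise add $i$ to $S$ exactly when $|\xi_i(S)|>\tau$. If this makes $|S|=N$, abort and declare an \emph{overflow}. We claim that
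\begin{equation}\label{eq:overflow}
\Pr_0(\text{overflow})\le e^{-4s}.
\end{equation}
We cannot simply multiply the bounds \eqref{eq:tail}, because each increment depends on both earlier and later members of $S$. We first thin $S$.

Suppose an overflow occurs. Divide $S$ into $\ell$ consecutive blocks of equal size. We build a set $S'$ by choosing one index from each block, going forward in time. For each $j$ already chosen, consider
\[
V_{j-1}(S_{>j}\setminus S')\quad\text{and}\quad V_{j-1}\big((S_{>j}\setminus S')\cup\{j\}\big),
\]
where $S_{>j}=S\cap(j,t]$. For either number, sum the relative changes caused by deleting a single index of the next block. By Lemma~\ref{lem:tilt}(i) and $\mathcal G_j$, this sum is $\lesssim\sqrt N$. There are at most $2\ell$ numbers, and the block has $N/\ell$ indices. So some index changes all of them by a relative amount $\lesssim\ell^2/\sqrt N$, and we add it to $S'$. In the end, each number has changed by a relative amount $\lesssim\ell^3/\sqrt N=1/\ell$, which is $o(\tau)$. By \eqref{eq:ratio},
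\[
|\xi_j(S_{>j}\setminus S')|>\tau/2\qquad\text{for all }j\in S'.
\]
Now fix index sets $S'\subseteq S$ and condition on $z_{S\setminus S'}$. These $\ell$ events are decided one after another as the stream is read forward. By \eqref{eq:tail}, they all occur with probability at most $e^{-\ell\tau s}$. There are at most $(2p)^N$ pairs $(S,S')$, and $\ell\tau\ge n^c$. This proves \eqref{eq:overflow}.

\emph{Step 3: the other samples have little effect.} Let $(\iota,t]$ be the range that the scan examines, and let $S$ be its final set. Put $\Xi=\sum_{j\in(\iota,t]\setminus S}\xi_j(S_{>j})$. Every summand has magnitude at most $\tau$. For each fixed value of $(S,\iota)$, condition on $z_S$ and apply \eqref{eq:mgf} forward in time to the truncated summands. Summing over these values gives
\begin{equation}\label{eq:Xi}
\E_0\,e^{10s\Xi}\le(p+1)^{N+1}e^{s/2}\le e^s .
\end{equation}

Let $\mathcal F_i$ be generated by $\sigma_i,z_{i+1},\dots,z_t$. These $\sigma$-fields grow as $i$ decreases, and $S_{>i}$ is $\mathcal F_i$-measurable. Later samples are independent of the past, and $\bar F_i\le F_i$ for $i<t$. Therefore
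\[
V_i(S_{>i})\le\E_0\big[V_{i-1}(S_{>i}\cup\{i\})\mid\mathcal F_i\big].
\]
If the scan adds $i$, the quantity inside is $V_{i-1}(S_{>i-1})$. If it does not, \eqref{eq:ratio} bounds that quantity by $V_{i-1}(S_{>i-1})\exp(\xi_i(S_{>i})+\frac1{100p})$. Hence
\[
V_i(S_{>i})\exp\sum_{j\in(i,t]\setminus S}\Big(\xi_j(S_{>j})+\frac1{100p}\Big)
\]
is a submartingale as $i$ decreases, until the scan ends. Optional stopping gives
\begin{equation}\label{eq:stop}
V_t(\emptyset)\le e^{1/100}\,\E_0\big[V_\iota(S)\,e^{\Xi}\mid\sigma_t\big].
\end{equation}

Call a state $\sigma$ \emph{regular} if $\Pr_0(\sigma_t=\sigma)\ge e^{-2s}$ and, given $\sigma_t=\sigma$, some $\mathcal G_i$ fails with probability at most $e^{-N^{3/2}}$. This does not depend on $\chi$. We always have $V_\iota(S)=e^{O(N)}$. So for regular $\sigma$, \eqref{eq:overflow} and \eqref{eq:Xi} show that runs which abort or have $\Xi>1$ contribute negligibly to \eqref{eq:stop}. On all other runs, $\iota=0$, the tuple $z_S$ is generic, and $V_0(S)=\varepsilon+\int\chi L_S\,d\mu$. Since $e^{1.01}<3$,
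\[
\int\chi\,F_t(\sigma;U)\,d\mu\le3\sup_T\int\chi L_T\,d\mu+3\varepsilon ,
\]
where $T$ ranges over generic tuples of length at most $N$.

\emph{Step 4: duality.} The last inequality holds for every $\chi$. The test functions form a weak-$*$ compact convex subset of $L^\infty(\mu)$. By the minimax theorem, some finite mixture $\bar L$ of the $L_T$ has $\int(F_t-3\bar L)_+\,d\mu\le4\varepsilon$. Put $\bar F_t=\min(F_t,3\bar L)$ at regular states, and $\bar F_t=0$ at the others. The others have total probability at most $2^se^{-2s}+e^{-\Omega(N^2)}$, and $F_t=e^{O(N)}$. This proves \eqref{eq:inv} and \eqref{eq:loss}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose $\kappa>1$. It is enough to treat $p=\lfloor n^{\kappa-2\eta}\rfloor$ for small $\eta$, since extra samples can be ignored. Apply Proposition~\ref{prop:reduce}, and condition on the side information and the seed. The overwritten samples can be built into the transition functions. The result is a deterministic algorithm with $s$ bits for a flat source. By Proposition~\ref{prop:memory}, $|Q^\top u_1|<\theta\le n^{-c}$ with probability $1-o(1)$.

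If $\kappa=1$, the data have relative entropy at most $p\log M$ from pure noise. Facts (T2) and (T4) give $\E\|Q^\top U\|^2=O((1+p)/n)$. Markov's inequality finishes the proof.
\end{proof}

\section{Conclusion and future work}

For each fixed nondegenerate, Gaussian-comparable factor law, the sample complexity of one-pass Tucker subspace recovery in near-linear memory is $n^{\kappa+o(1)}$. An implicit iteration attains this exponent. The results are asymptotic, and we have not optimized the constants or tested the iteration numerically. Three questions remain open here.
\begin{enumerate}
\item \textbf{Other tails.} Theorem~\ref{thm:upper} covers the heavy-tailed factors used in \cite{JKKW}, but Theorem~\ref{thm:lower} does not. Is $\kappa$ optimal for all laws with finite moments?
\item \textbf{More memory or passes.} How does the exponent change for memory between $n^{1+c}$ and $n^2$, or when the data can be read again?
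\item \textbf{Growing rank.} What is the optimal dependence on $r$?
\end{enumerate}

\appendix

\section{Supporting theorems}\label{app:tools}

\subsection{Standard facts}

\begin{itemize}
\item[(T1)] \emph{Hypercontractivity} \cite{Janson}. A polynomial $F$ of degree $m$ in Gaussian variables has $\|F\|_q\le q^{m/2}\|F\|_2$ for $q\ge2$. In particular, $\|\psi\psi'\|\le C\|\psi\|\|\psi'\|$ for coefficients.
\item[(T2)] \emph{Change of measure.} $\E_PF\le\mathrm{KL}(P\|P')+\log\E_{P'}e^F$.
\item[(T3)] \emph{Minimax} \cite{Sion}. For a separately continuous bi-affine function on a product of convex sets, one of them compact, the supremum and infimum can be exchanged.
\item[(T4)] \emph{Uniform frames} \cite{Eaton}. If $u$ is a uniform unit vector in $\R^n$ and $\dim V=k$, then $\E\exp(n|P_Vu|^2/4)\le2^{k/2}$. For $n\ge k+r$, the first $k$ rows of a uniform element of $\st(n,r)$ have density proportional to $\det(I-Z^\top Z)^{(n-k-r-1)/2}$ on $Z^\top Z\prec I$.
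\item[(T5)] \emph{Gaussian matrices} \cite{Vershynin}. The singular values of a standard Gaussian $n\times k$ matrix are within $\sqrt k+v$ of $\sqrt n$, except with probability $2e^{-v^2/2}$.
\end{itemize}

\subsection{Harmonic expansions}

Harmonic homogeneous polynomials on $E$ correspond to traceless symmetric tensors. Let $\Pi_E$ be the orthogonal projection onto these tensors, and write $\tT[x]=\langle\tT,x^{\otimes m}\rangle$. Expansions and moment bounds like (i) and (ii) below also appear in \cite{LM}.

\begin{lemma}\label{lem:harm}
Let $n/2\le\dim E\le n$, and let all orders be bounded.
\begin{enumerate}
\item[(i)] For symmetric $\tT$ of order $j$ over $E$, we have $\langle\tT,\tH_j(x)\rangle=\sum_k\rho_{j,k}(x)\,(\Pi_E\Tr^k\tT)[x]$. Here $\rho_{j,k}$ is a polynomial in $|P_Ex|^2$, with $\rho_{j,0}=1$ and $\|\rho_{j,k}\|_2=O(n^{-k/2})$.
\item[(ii)] Let $U$ be uniform on an $O(E)$-orbit, and let $\tA$ be traceless of order $m=|I|$. Then $\|\langle\tA,\bigotimes_{i\in I}\tu_i\rangle\|_q\le C(q/n)^{m/2}\|\tA\|$ for $q\ge2$.
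\item[(iii)] Let $E=E'\oplus V$ be an orthogonal sum with $\dim V$ bounded. Consider an $O(E')$-orbit with $|P_Vu_i|^2\lesssim\beta_i$, where $\beta_i\ge1/n$. On it, $h_I^E=\sum_{I'\subseteq I}\phi_{I,I'}h_{I'}^{E'}$, with coefficients satisfying $\|\phi_{I,I'}\|^2\lesssim\prod_{i\in I\setminus I'}\beta_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi$ be an invariant polynomial, and let $h$ be harmonic and homogeneous of degree $m$ on $E$. Polar coordinates and (T1) give
\begin{equation}\label{eq:prod}
\|\psi h\|_2^2=\frac{\E\,\psi^2|P_Ex|^{2m}}{\E|P_Ex|^{2m}}\,\|h\|_2^2=(1+o(1))\|\psi\|_2^2\|h\|_2^2 .
\end{equation}
We also use the classical decomposition
\begin{equation}\label{eq:fischer}
\tT[x]=\sum_k\vartheta_k\,|P_Ex|^{2k}\,(\Pi_E\Tr^k\tT)[x],\qquad\vartheta_0=1,\quad\vartheta_k=O(n^{-k}).
\end{equation}
The size of $\vartheta_k$ follows from $\Delta(|x|^{2k}h)=2k(\dim E+2m+2k-2)|x|^{2k-2}h$ on $E$.

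(i) By \eqref{eq:fischer}, it suffices to treat $P_E^{\otimes k}\otimes\tA$ with $\tA$ traceless. Its pairing with $\tH_j$ is $\Delta^k(\tA[x]\gamma)/\gamma$, which is $\tA[x]$ times a radial polynomial. Its $L^2$ norm is $O(n^{k/2}\|\tA\|)$. Apply \eqref{eq:prod}.

(ii) Write $\bigotimes_{i\in I}\tu_i=\Theta^{\otimes m}v$, where $\Theta$ is a uniform $r$-frame in $E$ and $\|v\|\le1$. A Gaussian matrix has polar decomposition $G=\Theta S$ with $S$ independent of $\Theta$. We have $\E S^{\otimes m}=(\dim E)^{m/2}(I+o(1))$. Put $v'=(\E S^{\otimes m})^{-1}v$. The variable in (ii) equals $\E[\langle\tA,G^{\otimes m}v'\rangle\mid\Theta]$. Since $\tA$ is traceless, the polynomial inside is harmonic in $G$, with $L^2$ norm $O(n^{-m/2}\|\tA\|)$. Apply Jensen's inequality and (T1).

(iii) Split each factor $\langle\tu_i,x\rangle$ into its $V$ and $E'$ parts, and apply \eqref{eq:fischer} on $E'$ to each product of $E'$ parts. Harmonic projection on $E$ annihilates multiples of $|P_Ex|^2$, so we may replace $|P_{E'}x|^2$ by $-|P_Vx|^2$. This leaves boundedly many terms $v(P_Vx)\,h_{I'}^{E'}$. Each index in $I\setminus I'$ either gives a factor $\langle P_Vu_i,x\rangle$, or belongs to a traced pair that gives a factor $O(1/n)$. So $\|v\|_2^2\lesssim\prod_{i\in I\setminus I'}\beta_i$. Harmonic projection is a linear combination of the operators $|P_Ex|^{2k}\Delta^k$. It therefore maps $v\,h$ to $\phi\,h$, where $\phi$ is $O(E')$-invariant and is the same for all harmonic $h$ on $E'$ of degree $|I'|$. It does not increase tensor norms, so \eqref{eq:prod} gives $\|\phi\|_2=O(\|v\|_2)$.
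\end{proof}

\section{Proof of Lemma~\ref{lem:finite}}\label{app:finite}

If all weights equal $\bar\alpha$, every cost is at least $1-\bar\alpha$. So $\kappa\ge1$. By \eqref{eq:nondeg}, each index occurs in a nonzero entry of some $\tC_j$ with $j\le J_0$. Thus every $(e,\alpha)$ has an active pair of order at most $J_0$ and cost at most $1+J_0\max_i\alpha_i$. In particular, $\kappa_J<\infty$.

The sequence $\kappa_J$ is nonincreasing and at least $\kappa$. Suppose its limit exceeds $\kappa+\eta$. For each $J$, choose $(e^J,\alpha^J)$ whose active pairs of order at most $J$ all cost more than $\kappa+\eta$. Pass to a subsequence converging to $(e,\alpha)$. The previous bound rules out $\alpha=0$. So $(e,\alpha)$ has an active pair of cost below $\kappa+\eta$. This is an open condition on $(e,\alpha)$, which gives a contradiction for large $J$.

For the last claim, fix $\alpha$. Consider the pairs of order at most $J$ and cost at most $\kappa_J$ with $\max_{i\in I}\alpha_i>0$. The sum of squares of their entries is positive and continuous in $e\in O(r)$, so it has a positive minimum. Only finitely many sets of pairs arise as $\alpha$ varies. \qed

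\section{Proof of Proposition~\ref{prop:reduce}}\label{app:reduce}

We construct sources in rounds $t=0,1,\dots,\lceil1/\eta\rceil$. In round $t$ the source satisfies
\begin{align}
&|P_Wu_i|^2\lesssim a_i,\qquad\|\psi_\emptyset\|^2\lesssim\delta,\qquad\|\psi_I\|\lesssim1,\label{eq:a}\\
&p\,\|\psi_I\|^2\prod_{i\in I}a_i\lesssim\delta n\min_{i\in I}a_i^2\qquad\text{for }|I|\ge2,\label{eq:b}\\
&p\,\|\psi_i\|^2\lesssim\delta\,(\delta^tna_i+1).\label{eq:c}
\end{align}
Start with $W=0$, $\lambda=1$ and $D=0$. By Lemma~\ref{lem:harm}(i), $\|\psi_I\|^2\lesssim n^{-k}$, where $k$ is the least number for which $(\Tr^k\tC_{|I|+2k}(y))_I$ is not almost everywhere zero. For $I=\emptyset$ we have $k\ge1$. For every other $I$, \eqref{eq:cond} gives the inequality in \eqref{eq:b}. Its case $|I|=1$ gives \eqref{eq:c} for $t=0$.

\emph{Splitting.} Fix a small constant $\omega>0$ and put $\phi_i=[\psi_i/\omega]_1$. Define a density relative to $\Pr_0$ by
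\[
A_{i,U}(z)\ \propto\ \exp\Big(\phi_i(z)\langle\tu_i,x\rangle-\tfrac12\phi_i(z)^2|\tu_i|^2\Big)=\sum_{j\ge0}\frac{\phi_i(z)^j}{j!}\langle\tu_i^{\otimes j},\tH_j(x)\rangle .
\]
By invariance, the normalizing constant does not depend on $U$. It is $1+O(\|\psi_i\|^2)$, since the linear term has mean zero. The $\chi^2$ divergence from $\Pr_0$ is $O(\|\psi_i\|^2)$.

By \eqref{eq:c} and $p\ge n$, we have $\|\psi_i\|^2\lesssim\delta$. Truncate the series at a large constant order, and replace $\phi_i$ by $\psi_i/\omega$. By Taylor's theorem and (T1), the $L^1$ error is $o(1/p)$. So $A_{i,U}$ is within $o(1/p)$ of $1+G_i$, where $G_i$ has mean zero and is polynomial in $x$. By Lemma~\ref{lem:harm}(i), $G_i$ is a combination of the $h_I$ in which $I$ consists of $m$ copies of $i$. For $m=1$, the coefficient is $\psi_i/\omega$ up to an error of norm $O(\|\psi_i\|^3)$. For $m\ne1$, it has norm $O(\|\psi_i\|^{\max(m,2)})$.

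Set $\lambda'=\lambda/(1-r\omega)$ and $D'=(D-\omega\sum_iG_i)/(1-r\omega)$. Then
\[
1+\lambda g+D=(1-r\omega)(1+\lambda'g+D')+\omega\sum_i(1+G_i).
\]
The number of rounds is bounded, so for small enough $\omega$ the pair $(\lambda',D')$ defines a source in every round. Up to $o(1)$ in total variation, we can generate the stream from this new source, overwriting each sample by a draw from $A_{i,U}$ with probability $\omega$ for each $i$. We reveal which positions are overwritten, together with $p$ samples from each $A_{i,U}$ that supply their values.

The new source satisfies \eqref{eq:a}. It satisfies \eqref{eq:b}, because $p\|\psi_i\|^{2m}a_i^m\lesssim\delta na_i^2$ for $m\ge2$. Its linear coefficients have squared norm $O(\|\psi_i\|^6)$, so they satisfy \eqref{eq:c} with $t+1$ in place of $t$.

\emph{Conditioning.} The likelihood of the revealed samples is proportional to $\exp\sum_i\langle\tu_i,v_i\rangle$, for known vectors $v_i\in E$. Let $V$ be their span, and reveal $P_VU$ as well. Then $U$ is uniform on an $O(E')$-orbit, where $E'=E\cap V^\perp$. We claim that, with probability $1-o(1)$,
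\begin{equation}\label{eq:cap}
|P_Vu_i|^2\lesssim\beta_i:=\delta^{t+1}a_i+1/n .
\end{equation}
Let $\bar u_i$ be the component of $\tu_i$ orthogonal to the other $\tu_{i'}$. Replace the samples of $A_{i,U}$ by samples of $\Pr_0$, at a cost of $O(p\|\psi_i\|^2)$ in relative entropy. After this change, given $V$ and the other columns, $\bar u_i$ is uniform on a sphere of dimension $n-O(1)$. By (T2), (T4) and \eqref{eq:c}, the true law has $\E|P_V\bar u_i|^2\lesssim\beta_i$. So $|P_V\bar u_i|^2\lesssim\beta_i$ with probability $1-o(1)$.

The Gram matrix of the $\tu_i$ is $I-U^\top P_WU$. So by \eqref{eq:a}, $\tu_i-\bar u_i$ is a combination of the other $\tu_{i'}$ with coefficients $\lesssim\sqrt{a_i}$. These are $o(1)$, so the triangle inequality first gives $\max_i|P_Vu_i|^2\lesssim\max_i\beta_i$. It then gives $|P_Vu_i|^2\lesssim\beta_i+a_i\max_{i'}\beta_{i'}\lesssim\beta_i$, which is \eqref{eq:cap}.

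\emph{Re-expansion.} Let $\psi_I$ now denote the coefficients after splitting. By Lemma~\ref{lem:harm}(iii), the coefficients on the smaller orbit satisfy
\[
\|\psi'_{I'}\|^2\lesssim\sum_{I\supseteq I'}\|\psi_I\|^2\prod_{i\in I\setminus I'}\beta_i ,
\]
and likewise for those of $D'$. Since $\beta_i\le2\min(a_i,\delta)$, the bounds \eqref{eq:a} and \eqref{eq:b} persist. For \eqref{eq:c}, the term $I=\{i\}$ was handled above. If $I\ni i$ has $|I|\ge2$, pick $i'\in I\setminus\{i\}$. By \eqref{eq:b},
\[
p\|\psi_I\|^2\prod_{j\in I\setminus\{i\}}\beta_j\lesssim\delta n\,\frac{\min(a_i,a_{i'})^2}{a_ia_{i'}}\,\beta_{i'}\le\delta\,(\delta^{t+1}na_i+1).
\]
This completes the round.

After the last round, $\delta^tn\le1$. Since $a_i\ge1/n$, \eqref{eq:b} and \eqref{eq:c} give $p\|\psi_I\|^2\lesssim\delta n^{|I|-1}$ for all nonempty $I$. Finally, $\psi_\emptyset$ has mean zero and is small. So $1+\psi_\emptyset/\omega$ is negligibly close in $L^1$ to a density that does not depend on $U$. Split this density off with weight $\omega$, and reveal its samples. The law of $U$ does not change, and the remaining source is flat. \qed

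\section{Proof of Lemma~\ref{lem:tilt}}\label{app:tilt}

Write $T=(z_a)$, $V=\operatorname{span}(P_Ex_a)$ and $E'=E\cap V^\perp$. By (T4), the set $\mathcal U=\{\|P_VU\|^2\le N^2/n\}$ has $\mu$-measure $1-e^{-\Omega(N^2)}$. All integrands in the lemma are $e^{O(N)}$, so we may assume that $\varphi$ vanishes outside $\mathcal U$. Let $\mu_T=\one_{\mathcal U}L_T\,\mu$. We record three facts about this measure.

First, let $\zeta_a=U^\top x_a$. Under $\mu$, the array $(\zeta_a)$ is an affine image of $\sqrt{\dim E}$ times a $|T|\times r$ block of a uniform frame in $E$. By genericity and flatness, this affine map is within $\poly(N)\theta^2$ of the identity. On $\mathcal U$, the scaled block has norm at most $2N$. There its density in (T4) is $1+o(1)$ times the standard Gaussian density. Also $L_U(z_a)=1+\lambda g(y_a,\zeta_a)+O(\theta)$. Hence
\begin{equation}\label{eq:dom}
\text{the image of $\mu_T$ under $U\mapsto(\zeta_a)$ is at most }\ 2\bigotimes_a\big(1+\lambda g(y_a,\cdot)\big)\gamma .
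\end{equation}
In particular, $\mu_T$ has mass at most $2$.

Second, $\mu_T$ is $O(E')$-invariant. So under $\mu_T$,
\begin{equation}\label{eq:slice}
U=B+\Theta\,\Sigma^{1/2},\qquad B=(P_W+P_V)U,\quad\Sigma=I-B^\top B,
\end{equation}
where $\Theta$ is a uniform frame in $E'$ independent of $B$. We have $\|\Sigma-I\|\le\poly(N)\theta^2$. If $(T,z)$ is generic, then $|(P_W+P_V)x|\le\poly(N)$, and so $|B^\top x|\le\poly(N)\theta^2$.

Third, $\varphi$ is bounded and $Z\ge\varepsilon$. So H\"older's inequality gives, for any function $F$,
\begin{equation}\label{eq:holder}
\Big|\int\varphi F\,d\mu_T\Big|\le CZ\min\big(\|F\|_{L^{\log n}(\mu_T)},\ \|F\|_{L^N(\mu)}\big).
\end{equation}
The second bound uses $L_T\le M_1^{2N}$.

\emph{Proof of (i).} For suitable signs, the sum equals $\int\varphi\sum_a\pm(1-1/L_U(z_a))\,d\mu_T$. Replace $L_U(z_a)$ by $1+\lambda g(y_a,\zeta_a)$, at a total cost $O(N\theta Z)$. Under the product measure in \eqref{eq:dom}, the summands are independent, bounded and centered. Hoeffding's inequality and \eqref{eq:holder} give the claim.

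\emph{Proof of (ii).} Each $L_U$ is a probability density, and $(T,z)$ is generic except with probability $e^{-\Omega(N^2)}$. So $\E\xi$ is negligible. Since $|\xi|\le M_1Z$, it is enough to treat even $q\le n/\log^3n$. In what follows, all functions of $z$ are multiplied by the indicator that $(T,z)$ is generic.

A coefficient $\psi$ is a polynomial in boundedly many variables, namely $P_Wx$ and $(|P_Ex|^2-\dim E)/\sqrt n$. Their moments converge to those of a nondegenerate Gaussian. Hence $|\psi(z)|\le\poly(N)\|\psi\|$ for generic $z$. By Lemma~\ref{lem:harm}(ii), $D_U(z)$ then has $L^{N^2}(\mu)$ norm at most $\poly(N)\theta^2$. So clipping changes it by at most $e^{-N^2}$ in $L^1(\mu)$. Up to a uniformly negligible error, we therefore have $\xi=\xi_{\mathrm{pol}}+\lambda\xi_R$, where
\[
\xi_{\mathrm{pol}}=\sum_I\psi_I(z)\int\varphi\,h_I\,d\mu_T,\qquad\xi_R=\int\varphi\,R(y,U^\top x)\,d\mu_T .
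\]

\emph{The polynomial part, for small $q$.} The integral of $\varphi h_I$ is $\tA_I[x]$ for a traceless tensor $\tA_I$. Lemma~\ref{lem:harm}(ii) and the second bound in \eqref{eq:holder} give $\|\tA_I\|\le CZ(N/n)^{|I|/2}$. By (T1),
\begin{equation}\label{eq:crude}
\|\xi_{\mathrm{pol}}\|_q\le\poly(N)\,Z\sum_I\|\psi_I\|\,(q/n)^{|I|/2}.
\end{equation}
For $q=2$, flatness gives $\|\xi_{\mathrm{pol}}\|_2^2\le\poly(N)\,\delta Z^2/(pn)$. For general $q$, flatness and $p\ge n$ bound the sum by $\lesssim\theta^2q/n+(q/n)^{3/2}$. If $q/n\le\theta^{1/2}$, this gives $\|\xi_{\mathrm{pol}}\|_q\lesssim\theta^{1/5}(q/n)Z$.

\emph{The polynomial part, for large $q$.} Suppose $q/n>\theta^{1/2}$. An additive error $\theta Z$ is now acceptable. We use the form $\lambda g_J+D$ of the polynomial. The argument for \eqref{eq:crude} bounds the contribution of $D$ by $\poly(N)\theta^2Z$. By \eqref{eq:slice}, replacing $g_J(y,U^\top x)$ by $g_J(y,\Theta^\top x)$ changes it by at most $\poly(N)\theta^2(1+|\Theta^\top x|)^J$. By \eqref{eq:holder}, this also contributes at most $\poly(N)\theta^2Z$.

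Now condition on $y$, and expand $g_J(y,\Theta^\top x)$ by Lemma~\ref{lem:harm}(i) on $E'$. Apply Lemma~\ref{lem:harm}(ii) to $\Theta$, with the \emph{first} bound in \eqref{eq:holder}. A harmonic term of degree $m$ then integrates to a polynomial whose $L^q$ norm is $\lesssim Z(q/n)^{m/2}$. Terms with $k\ge1$ traces carry a radial factor of size at most $\poly(N)n^{-1/2}$ for generic $z$. Terms with $k=0$ have $m\ge3$, because $\tC_1(y)=\tC_2(y)=0$. Hence $\|\xi_{\mathrm{pol}}\|_q\lesssim(\theta+(q/n)^{3/2})Z$.

\emph{The remainder.} We have $|R(y,\zeta)|\le C(1+|\zeta|)^J$. For all $v\in\R^r$ and all covariances $\Gamma$ with $\|\Gamma-I\|\le1/2$,
\begin{equation}\label{eq:smooth}
\big|\E_{\zeta\sim\mathcal N(v,\Gamma)}R(y,\zeta)\big|\le C\big(|v|^2+\|\Gamma-I\|\big)^{(J+1)/2}.
\end{equation}
For $|v|\ge1$ this follows from the growth bound. For $|v|\le1$, expand at $(0,I)$. A derivative of order $i$ in $v$ and $i'$ in $\Gamma$ pairs $R$ with a polynomial of degree $i+2i'$, so it vanishes if $i+2i'\le J$.

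Condition on $y$ and on $(P_W+P_V)x$, which has norm at most $\poly(N)$, and drop the other genericity conditions. Write $\xi_R^q$ as an integral over $q$ copies $U_k=B_k+\Theta_k\Sigma_k^{1/2}$. Let $\epsilon_q=C\sqrt{q/n}\,\log n$. Realize each $\Theta_k$ as the polar factor of a Gaussian matrix. By (T5), the Gram matrix of $[\Theta_1,\dots,\Theta_q]$ is within $\epsilon_q$ of the identity in operator norm, outside a set of $\mu_T^{\otimes q}$-measure $e^{-\Omega(q\log^2n)}$. By the growth bound and H\"older's inequality, that set contributes at most $(Cq)^{Jq/2}e^{-\Omega(q\log^2n)}$ to $\E\xi_R^q$. The $q$-th root of this is negligible.

Outside that set, the Gaussian vector $(\Theta_k^\top x)_k$ has the law of $(\sqrt{1-\epsilon_q}\,\zeta'_k+\zeta''_k)_k$. Here the $\zeta'_k$ are independent standard Gaussians, and $\zeta''$ is an independent Gaussian vector with covariance at most $2\epsilon_qI_{qr}$. Integrate each $\zeta'_k$ using \eqref{eq:smooth}, and apply the inequality of arithmetic and geometric means:
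\[
\Big|\E_x\prod_{k=1}^qR(y,U_k^\top x)\Big|\le C^q\,\E\Big(\theta+\epsilon_q+\frac{|\zeta''|^2}q\Big)^{q(J+1)/2}\le\big(C'(\theta+\epsilon_q)\big)^{q(J+1)/2}.
\]
The last step uses the moments of a $\chi^2$ variable with $qr$ degrees of freedom. Integrating over the copies and using the choice of $J$,
\[
\|\xi_R\|_q\lesssim Z(\theta+\epsilon_q)^{(J+1)/2}\lesssim Z\Big(\frac1{pn}+\Big(\frac qn\Big)^{3/2}\Big).
\]
For $q=2$ we have $\epsilon_q\le\theta$, so $\|\xi_R\|_2\lesssim Z/(pn)$. Together with the bounds on $\xi_{\mathrm{pol}}$, this proves (ii). \qed

\end{document}
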